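# A Short Primal Convergence Proof for Multiple Instance Learning on Structured Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theoretical result of Zhang, Liu, Si, Zhang and Lawrence (NIPS 2011) states that their Cutting Plane method with two sets of constraints stops within $C/\kappa$ steps, for an explicit $\kappa$. Their argument uses three line searches to show that each step increases the objective by $\kappa$. This paper proves the bound $C/\kappa$ by strong convexity and completing a square, without a dual problem or a line search. The setting is the original one, with unit edge weights, exactly solved subproblems and arbitrary features. The constant is unchanged, and two of the five terms in $\kappa$ can even be dropped. We also prove the increase of $\kappa$ per step when the features are non-negative or all degrees are at least two. An example shows that this per-step claim is false for general signed features, where it becomes true after one constant is changed from 16 to 32. The bound on the number of steps needs no such change.

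## 1 Introduction

In *Multiple Instance Learning* (MIL), a classifier is trained from labels attached to bags of instances. Zhang et al. [1] introduced *multiple instance learning on structured data* (MILSD), in which a graph also encourages linked bags to receive similar scores. Their algorithm, B-MILSD, uses the Constrained Concave-Convex Procedure (CCCP) to produce a sequence of convex problems. Each is solved by a Cutting Plane method [2] that keeps one set of constraints for the labels and another for the graph, each with its own precision.

Their analysis consists of two statements. Theorem 2 of [1] says that every step increases the objective by at least

$$
\kappa=\min\left\{\frac{C\epsilon_1}{2},\ \frac{\epsilon_1^2}{8R^2},\ \frac{\mu\epsilon_2}{2},\ \frac{\epsilon_2^2}{16R^2},\ \frac{(\epsilon_1+\epsilon_2)^2}{(24+16\sqrt2)R^2}\right\},
$$

where $C,\mu$ are the trade-off parameters, $\epsilon_1,\epsilon_2$ are the precisions, and $R$ is the largest norm of an instance. Theorem 3 of [1], the main result, concludes that there are at most $C/\kappa$ steps. The proof distinguishes whether a step adds a label constraint, a graph constraint, or both. In each case it constructs a feasible direction and performs a line search.

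In this paper, we argue with a single quantity, the distance $r$ moved by the classifier. If $r$ is large, strong convexity increases the objective. If $r$ is small, the new constraint forces a larger slack. Arguments of this kind are known for proximal bundle methods [8, 9]. Here one inequality covers all three kinds of step, and it gives the increase $\kappa$ for non-negative features, such as tf-idf.

For signed features the increase can be less than $\kappa$ (Section 3), so the main result needs another route. We add a multiple of the graph slack to the objective and show that this sum always increases by $\kappa$. This proves the bound $C/\kappa$ for arbitrary features. Our theorems are numbered to match those of [1].

## 2 Methodology

### 2.1 Problem Statement and Notation

The bags $\mathbf B_i$ have instances $\mathbf B_{ij}$, and the first $n$ bags have labels $Y_i\in\{-1,1\}$. Let $R=\max_{i,j}\|\mathbf B_{ij}\|$. A graph with edge set $E$ links the bags. As in the optimization procedure of [1], the edges have unit weight. The degrees $d(p)$ that occur in the denominators below are therefore at least 1. The numbers $R,C,\mu,\epsilon_1,\epsilon_2$ are positive.

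We fix one CCCP iteration. It selects an instance $\mathbf x_i$ from each bag $\mathbf B_i$, and the rule of selection will not matter. For an edge $e=(p,q)$, let $S_e$ consist of the zero vector and all vectors

$$
\frac{\mathbf B_{pk}}{\sqrt{d(p)}}-\frac{\mathbf x_q}{\sqrt{d(q)}}
\qquad\text{and}\qquad
\frac{\mathbf B_{qk}}{\sqrt{d(q)}}-\frac{\mathbf x_p}{\sqrt{d(p)}} .
$$

### 2.2 Formulation

With its slack variables eliminated, the convex problem of this iteration, problem (2) of [1], is

$$
\min_{\mathbf w}\ \frac12\|\mathbf w\|^2+\frac Cn\sum_{i=1}^n\max\{0,\,1-Y_i\mathbf w^T\mathbf x_i\}+\frac{\mu}{|E|}\sum_{e\in E}\max_{\mathbf b\in S_e}\mathbf w^T\mathbf b. \tag{1}
$$

A *label cut* and a *graph cut* are, respectively, functions of $\mathbf w$ of the forms

$$
\frac1n\sum_{i=1}^n c_i(1-Y_i\mathbf w^T\mathbf x_i),\quad c_i\in\{0,1\},
\qquad\text{and}\qquad
\frac1{|E|}\sum_{e\in E}\mathbf w^T\mathbf b_e,\quad \mathbf b_e\in S_e .
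$$

Both families contain the zero function.

**Theorem 1** ([1]): Problem (1) is equivalent to minimizing $\frac12\|\mathbf w\|^2+C\xi+\mu\zeta$, subject to every label cut being at most $\xi$ and every graph cut being at most $\zeta$.

**Proof:** The $c_i$ and the $\mathbf b_e$ are chosen independently, so cuts can be maximized term by term. The least feasible $\xi$ and $\zeta$ are thus the two averages in (1). ∎

Let $L$ be the largest norm of the gradient of a graph cut. The triangle inequality gives two facts.

* The difference of two label cuts is $R$-Lipschitz, because $|c_i-c_i'|\le1$.
* The difference of two graph cuts is $2L$-Lipschitz, and $L\le2R$.

Moreover, $L\le\sqrt2R$ if all degrees are at least 2. The same holds if the features are non-negative, since $\|\mathbf a-\mathbf b\|^2\le\|\mathbf a\|^2+\|\mathbf b\|^2$ whenever $\mathbf a^T\mathbf b\ge0$.

### 2.3 Optimization Procedure

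Table 1 states the Cutting Plane method of [1]. The functions $f_s$ and $g_s$ are the maxima of zero and the label cuts, respectively the graph cuts, collected so far. As in the analysis of [1], a *step* is a pass that adds at least one cut. The last pass only confirms the stopping conditions.

**Table 1: The Cutting Plane iterations of B-MILSD**

> Start with $f_0=g_0=0$. For $s=0,1,2,\dots$:
>
> 1. Let $\mathbf w_s$ minimize $F_s(\mathbf w)=\frac12\|\mathbf w\|^2+Cf_s(\mathbf w)+\mu g_s(\mathbf w)$. Put $J_s=F_s(\mathbf w_s)$, $\xi_s=f_s(\mathbf w_s)$ and $\zeta_s=g_s(\mathbf w_s)$.
> 2. Take a label cut $\ell$ that is largest at $\mathbf w_s$. If $\ell(\mathbf w_s)>\xi_s+\epsilon_1$, set $f_{s+1}=\max\{f_s,\ell\}$. Otherwise set $f_{s+1}=f_s$.
> 3. Take a graph cut $h$ that is largest at $\mathbf w_s$. If $h(\mathbf w_s)>\zeta_s+\epsilon_2$, set $g_{s+1}=\max\{g_s,h\}$. Otherwise set $g_{s+1}=g_s$.
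> 4. Stop if no cut was added.

Thus $J_s$ is the optimal value of problem (8) of [1]. Note that $\mathbf w_0=\mathbf 0$, $J_0=0$, $g_s(\mathbf 0)=0$ and $F_s(\mathbf 0)\le C$.

### 2.4 Analysis and Discussions

Our only tool is the standard consequence of strong convexity

$$
F_s(\mathbf v)\ge J_s+\tfrac12\|\mathbf v-\mathbf w_s\|^2\qquad\text{for all }\mathbf v. \tag{2}
$$

To check it, note that for $0<t<1$,

$$
J_s\le F_s((1-t)\mathbf w_s+t\mathbf v)\le(1-t)J_s+tF_s(\mathbf v)-\tfrac12t(1-t)\|\mathbf v-\mathbf w_s\|^2 .
$$

Subtract $J_s$, divide by $t$, and let $t\to0$.

**Theorem 2:** Every step satisfies

$$
J_{s+1}-J_s\ \ge\ \gamma:=\min\left\{\frac{C\epsilon_1}{2},\ \frac{\epsilon_1^2}{2R^2},\ \frac{\mu\epsilon_2}{2},\ \frac{\epsilon_2^2}{8L^2}\right\},
$$

where the last term is omitted if $L=0$. In particular, the increase is at least $\kappa$ if $L\le\sqrt2R$, and it is always at least $\min\{\kappa,\epsilon_2^2/(32R^2)\}$.

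**Proof:** Put $r=\|\mathbf w_{s+1}-\mathbf w_s\|$. Taking $\mathbf v=\mathbf w_{s+1}$ in (2) gives

$$
J_{s+1}-J_s\ \ge\ \tfrac12r^2+C\,(f_{s+1}-f_s)(\mathbf w_{s+1})+\mu\,(g_{s+1}-g_s)(\mathbf w_{s+1}),
$$

and both differences on the right are non-negative. If a label cut $\ell$ is added, then $\ell-f_s$ is a minimum of $R$-Lipschitz functions and exceeds $\epsilon_1$ at $\mathbf w_s$. So the first difference is at least $\epsilon_1-Rr$. Likewise, if a graph cut is added, the second is at least $\epsilon_2-2Lr$.

Choose any cut that is added. Let $(W,\epsilon,D)$ be $(C,\epsilon_1,R)$ if it is a label cut and $(\mu,\epsilon_2,2L)$ if it is a graph cut. Then

$$
J_{s+1}-J_s\ \ge\ \tfrac12r^2+\lambda(\epsilon-Dr)\qquad\text{for every }\lambda\in[0,W]. \tag{3}
$$

Take $\lambda=2\gamma/\epsilon\le W$. Completing the square, the right side is at least $2\gamma-2\gamma^2D^2/\epsilon^2\ge\gamma$. ∎

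When $L\le\sqrt2R$, the bound $C/\kappa$ already follows, because $0\le J_s\le C$. The next theorem needs no condition on $L$.

**Theorem 3:** For arbitrary features, the method stops after at most $C/\kappa_0\le C/\kappa$ steps, where

$$
\kappa_0=\min\left\{\frac{C\epsilon_1}{2},\ \frac{\epsilon_1^2}{8R^2},\ \frac{\epsilon_2^2}{16R^2}\right\}.
$$

**Proof:** Put $\rho=\sqrt{\kappa_0/2}$ and $\theta=\rho/(2R)$, so that each $\theta g_s$ is $\rho$-Lipschitz and $\theta\epsilon_2\ge\sqrt2\,\kappa_0$. We show that

$$
\Phi_s=J_s+\theta\zeta_s
$$

increases by at least $\kappa_0$ in every step. Again let $r=\|\mathbf w_{s+1}-\mathbf w_s\|$.

Suppose that a label cut is added. The value $\lambda=2\kappa_0/\epsilon_1$ satisfies $\lambda\le C$ and $\lambda R\le\rho$, so (3) gives

$$
J_{s+1}-J_s\ \ge\ \tfrac12r^2-\rho r+2\kappa_0\ \ge\ \tfrac74\kappa_0. \tag{4}
$$

Also $\theta\zeta_{s+1}\ge\theta g_{s+1}(\mathbf w_s)-\rho r\ge\theta\zeta_s-\rho r$. Hence

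$$
\Phi_{s+1}-\Phi_s\ \ge\ \tfrac12r^2-2\rho r+2\kappa_0\ \ge\ 2\kappa_0-2\rho^2=\kappa_0 .
$$

Otherwise a graph cut is added, so $\theta\zeta_{s+1}\ge\theta g_{s+1}(\mathbf w_s)-\rho r\ge\theta(\zeta_s+\epsilon_2)-\rho r$. Together with (3) for $\lambda=0$, this gives

$$
\Phi_{s+1}-\Phi_s\ \ge\ \tfrac12r^2-\rho r+\sqrt2\,\kappa_0\ \ge\ (\sqrt2-\tfrac14)\kappa_0\ \ge\ \kappa_0 .
$$

Now suppose that $N\ge1$ steps have been made. Graph cuts vanish at $\mathbf w_0=\mathbf 0$, so the first step adds a label cut, and (4) gives $\Phi_1\ge J_1\ge\frac74\kappa_0$. On the other hand, (2) at $\mathbf v=\mathbf 0$ gives $J_N\le C-\frac12\|\mathbf w_N\|^2$, and $g_N(\mathbf 0)=0$ gives $\theta\zeta_N\le\rho\|\mathbf w_N\|$. Therefore

$$
(N+\tfrac34)\kappa_0\ \le\ \Phi_N\ \le\ C-\tfrac12\|\mathbf w_N\|^2+\rho\|\mathbf w_N\|\ \le\ C+\tfrac14\kappa_0,
$$

and so $N\le C/\kappa_0$. ∎

The bound $C/\kappa_0$ does not depend on $\mu$. The fifth term of $\kappa$, which comes from steps that add two cuts, is needed in neither theorem.

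Several earlier works bound the progress made by a cut. The analyses of SVM training in [3, 4, 5] use a line search in the dual problem, and the argument of [1] follows that pattern for two sets of constraints. A method with two slack variables also appears in [10]. For a single precision $\epsilon$, the bounds in [5, 6] have the better order $O(1/\epsilon)$, and we do not claim that the order in Theorem 3 is optimal. For the bundle method, Du and Ruszczyński [7, Lemma 2] form an aggregate cut and optimize over its convex combinations with the new cut. The proofs above require no dual problem, feasible direction or aggregate cut.

The closest technique is the primal analysis of null steps by Liang and Monteiro [8], which combines strong convexity with Lipschitz continuity between successive minimizers. The inequality $J_{s+1}-J_s\ge r^2/2$ also appears in Lin and Zhang [9, Eq. (4.8)]. That idea is not ours, and neither is the use of a potential for amortization [11]. Our contribution is to retain the two model increments, which gives (3) for each set of constraints separately, and to use the potential $J_s+\theta\zeta_s$, which gives the constant of [1] for arbitrary features. No result of these papers is assumed in our proofs.

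## 3 A Counterexample with Signed Features

This section shows that Theorem 2 of [1], as printed, needs an additional hypothesis. We refer to the published text and its proof sketch, and have not consulted the supplement that it mentions.

All bags are singletons in $\mathbb R^2$. There is one labeled bag, with $Y_1=1$ and $\mathbf x_1=(\frac1{10},\frac{11}{20})$. Eight unlabeled bags are joined by four disjoint undirected edges, so each has degree 1. Three edges join a copy of $(1,0)$ to a copy of $(-1,0)$, and the fourth joins $(0,1)$ to $(0,-1)$. Then $R=1$, and the largest graph cut at $\mathbf v=(v_1,v_2)$ has value $\frac32|v_1|+\frac12|v_2|$. Take

$$
C=1,\qquad \mu=\tfrac1{10},\qquad \epsilon_1=\tfrac12,\qquad \epsilon_2=\tfrac17,
\qquad\text{so that}\qquad \kappa=\frac{\epsilon_2^2}{16}=\frac1{784}.
$$

The method runs as follows. Since each $F_s$ is convex, it is enough to check its minimizer locally.

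1. At $\mathbf w_0=\mathbf 0$, it adds $1-\mathbf v^T\mathbf x_1$. This is the only non-zero label cut, and it is positive at all the iterates below. We get $\mathbf w_1=\mathbf x_1$ and $\zeta_1=0$.

2. At $\mathbf w_1$, the largest graph cut is $\frac32v_1+\frac12v_2$. Its value is $\frac{17}{40}>\epsilon_2$, so it is added. We get $\mathbf w_2=\mathbf x_1-\frac1{10}(\frac32,\frac12)=(-\frac1{20},\frac12)$, with $\zeta_2=\frac7{40}>0$ and $J_2=\frac78-\frac1{800}$.

3. At $\mathbf w_2$, the largest graph cut is $-\frac32v_1+\frac12v_2$. It exceeds $\zeta_2$ by $\frac3{20}>\epsilon_2$, so it is added. Near $(0,\frac12)$,
$$
F_3(\mathbf v)=1+\tfrac12\|\mathbf v\|^2-\tfrac1{10}v_1+\tfrac3{20}|v_1|-\tfrac12v_2 .
$$
Since $\frac1{10}<\frac3{20}$, we get $\mathbf w_3=(0,\frac12)$ and $J_3=\frac78$.

Thus $J_3-J_2=\frac1{800}<\frac1{784}=\kappa$.

## 4 Conclusions

This paper gives an elementary primal proof that the Cutting Plane method of B-MILSD stops within $C/\kappa$ steps, in the setting of [1] and for arbitrary features. The increase of $\kappa$ in every step holds for non-negative features or degrees at least two. It can fail otherwise, but always holds with 32 in place of 16 in the fourth term of $\kappa$. The iteration bound keeps its original constant because the objective, plus a multiple of the graph slack, increases by at least $\kappa$ in every step.
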